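\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Time Completion of Low Multi-Tubal Rank Tensors\\ from Nearly Linearly Many Entries}
\author{Claude}
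\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The multi-tubal rank of a third order tensor records its tubal ranks along all three modes. It was proposed in the hope that three low rank structures would allow completion from fewer entries than one. To our knowledge, published completion guarantees for an $n\times n\times n$ tensor of this kind still require about $rn^2$ entries, as for a single mode. We give a polynomial time method that completes a $\mu$-incoherent tensor of multi-tubal rank $(r,r,r)$ to relative error $\epsilon$ from $O(\mu^2r^2n\log n\log(n/\epsilon))$ entries, chosen in advance. The Tucker rank may be full, and no condition number appears. The method is stable: on an arbitrary tensor, the additional error is at most a constant times the error of the best incoherent low tubal rank approximations along the three modes. We then use the method to prove that $O(\mu^2r^2n\log^5n)$ uniformly random entries determine such a tensor exactly within its class. Finally, we show that the order $\mu^2r^2n$ is necessary in both results, and that weighted sums of tensor nuclear norms can need $n^2/3$ entries already at rank one.

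\section{Introduction}

Videos, hyperspectral images and network traffic records are third order tensors, and they are often only partly observed. They can be completed if they have low rank, and each notion of rank leads to a different problem. In this section tensors have size $n\times n\times n$.

The Tucker rank lists the ranks of the three unfoldings. Incoherent, well conditioned tensors of bounded Tucker rank can be completed in polynomial time from about $n^{3/2}$ uniformly random entries \cite{XY19}. A nearly linear number suffices if the entries lie on a cross of fibers \cite{CHHN21,CC10,Z19}.

The tubal rank \cite{KBHH13} is the largest rank of a frontal slice after a discrete Fourier transform (DFT) along the third mode. Incoherent tensors of tubal rank $r$ can be completed from $O(rn^2\log^2n)$ entries \cite{LFLY18,SYCH24,ZA17}. Only the logarithms can be improved, because these tensors have about $rn^2$ degrees of freedom.

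Tubal rank singles out one mode. Yu, Zhang and Huang \cite{YZH20} therefore considered the multi-tubal rank $\operatorname{rank}_{mt}=(r_1,r_2,r_3)$, which consists of the tubal ranks along all three modes. The same vector appears earlier, as the $N$-tubal rank, in Zheng et al.\ \cite{ZHZ18}. For a tensor $\M$ observed on a set $\Omega$, the model of \cite{YZH20} is
\begin{equation}\label{model}
\min_{\Cc}\ \operatorname{rank}_{mt}(\Cc),\quad\text{s.t.}\quad P_\Omega(\Cc-\M)=0,
\end{equation}
where $P_\Omega$ sets the unobserved entries to zero. Writing $*_u$ for the t-product along mode $u$, its factorized form is
\begin{equation}\label{factor}
\min_{\Cc,\X_u,\Y_u}\ \sum_{u=1}^3\frac{\alpha_u}{2}\|\X_u*_u\Y_u-\Cc\|_F^2,\quad\text{s.t.}\quad P_\Omega(\Cc-\M)=0 .
\end{equation}
An alternating method for a regularized version of \eqref{factor} is shown in \cite{YZH20} to converge to a stationary point. In synthetic experiments it needs far fewer entries than its one-mode counterpart. Convex surrogates were studied in \cite{ZHZ18}, and in \cite{WLJZ20} with error bounds for robust decomposition.

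These works leave open how many entries the two additional ranks save, and whether an efficient method can realize the saving. The Tucker theory does not answer this. Low Tucker rank implies low multi-tubal rank \cite{YZH20}, but the converse fails badly. The tensor
\begin{equation}\label{example}
\M_{xyz}=f(x+y+z),\qquad x,y,z\in\mathbb Z_n,
\end{equation}
has multi-tubal rank $(1,1,1)$ and, for generic $f$, Tucker rank $(n,n,n)$. More generally, one can split the frequencies of each mode into unknown blocks, put a tensor of low Tucker rank on each diagonal block, and add several such tensors with unrelated splittings. To our knowledge, the best published guarantee for the whole class is obtained by ignoring two of the three modes.

We show that the number of entries drops from quadratic to nearly linear in $n$.
\begin{enumerate}
\item A polynomial time method reads $O(\mu^2r^2n\log n\log(n/\epsilon))$ entries of an arbitrary tensor $\A$, at positions drawn in advance. With probability $0.9$ its output satisfies
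\[
\|\hat\A-\A\|_F\le C\Delta(\A)+\epsilon\|\A\|_F .
\]
Here $C$ is an absolute constant, and $\Delta(\A)^2$ is at most $\sum_u\|\X_u*_u\Y_u-\A\|_F^2$ for any three $\mu$-incoherent products of tubal rank $r$ (Theorem \ref{main}). Thus the error is controlled by the objective of \eqref{factor} at the true tensor.
\item With high probability, $O(\mu^2r^2n\log^5n)$ uniformly random entries make a $\mu$-incoherent tensor of multi-tubal rank at most $(r,r,r)$ the only such tensor that fits the data (Theorem \ref{uniform}).
\item Both bounds are optimal in $\mu$, $r$ and $n$ up to logarithms (Theorem \ref{lower}). The usual convex surrogate can need $n^2/3$ entries, wherever they are placed (Theorem \ref{fail}).
\end{enumerate}
The second result is about uniqueness. We do not claim an efficient method for uniformly random entries.

The main idea is that a cross reveals small sketches of the column and row spaces of all Fourier slices. The near intersections of these sketches confine the unknown data to a neighborhood of a subspace on which random sampling works well. A semidefinite program finds a certificate of this confinement, without having to identify the subspace.

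Several ingredients come from earlier work. The cross is the sampling pattern of \cite{CHHN21,CC10,Z19}, whose reconstruction formulas require low Tucker rank. Sparse sampling inside selected slices is used in \cite{SYCH24}, and fresh samples in each iteration are used in \cite{G11,JNS13}. Juditsky and Nemirovski \cite{JN18} design linear estimators by semidefinite programming. Turning a uniqueness proof into a semidefinite program is the principle behind sum-of-squares estimation \cite{RSS18}. Our counting argument for random entries is a form of sample compression \cite{LW86}.

Section 2 gives the definitions and an exact recovery theorem that motivates the method. Section 3 presents the method and its convergence analysis. Section 4 treats uniformly random entries, and Section 5 proves the lower bounds.

\section{Multi-tubal rank and crosses: definitions and motivation}

We first fix the notation. Tensors are complex and, unless stated otherwise, have size $n_1\times n_2\times n_3$. We put $n=\max_un_u\ge2$, $N=n_1n_2n_3$ and $[m]=\{1,\dots,m\}$. The letters $u,v,w$ always denote the three modes in some order. A mode-$u$ fiber is obtained by fixing the other two indices, and the $l$-th mode-$w$ slice by fixing the $w$-th index at $l$. The product $\A\times_uS$ multiplies every mode-$u$ fiber by the matrix $S$, and $\circ$ is the outer product.

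We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, tensor or tuple of tensors, and $\|\cdot\|_\op$ for the operator norm. The standard basis vectors are $\bm e_x$, and $F_m$ is the unitary DFT matrix of order $m$. The letter $C$ denotes positive absolute constants, which may change from line to line.

\subsection{Flat tensors, crosses and slice operators}

Let $\bar A_w^{(l)}$ be the $l$-th mode-$w$ slice of $\A\times_wF_{n_w}$. We call these matrices the Fourier slices of $\A$.

\begin{definition}[Multi-tubal rank \cite{YZH20}]
Put $r_w(\A)=\max_l\operatorname{rank}\bar A_w^{(l)}$. The multi-tubal rank of $\A$ is $(r_1(\A),r_2(\A),r_3(\A))$.
\end{definition}

Rank and incoherence enter our upper bounds only through their product, so we use a single parameter $\kappa\ge1$.

\begin{definition}[Flatness]
A subspace $U\subseteq\mathbb C^m$ is $\kappa$-flat if $|a_x|^2\le\frac\kappa m\|\bm a\|^2$ for all $\bm a\in U$ and $x\in[m]$. A matrix is $\kappa$-flat if its column space and its row space are. Let $\TT_w(\kappa)$ be the set of tensors whose slices $\bar A_w^{(l)}$, $l\in[n_w]$, are all $\kappa$-flat, and put
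\[
\TT(\kappa)=\bigcap_{w=1}^3\TT_w(\kappa),\qquad
\Delta_\kappa(\A)=\Big(\sum_{w=1}^3\operatorname{dist}\big(\A,\TT_w(\kappa)\big)^2\Big)^{1/2}.
\]
\end{definition}

Equivalently, the orthogonal projection $\Pi$ onto $U$ satisfies $\|\Pi\bm e_x\|^2\le\kappa/m$ for all $x$. Summing over $x$ gives $\dim U\le\kappa$. The sets $\TT_w(\kappa)$ are closed, and $\Delta_\kappa$ is $\sqrt3$-Lipschitz.

A tensor with $r_w\le r$ that is $\mu$-incoherent along mode $w$ in the sense of \cite{SYCH24} lies in $\TT_w(\mu r)$. This is the meaning of incoherence in Section 1. It is imposed on each Fourier slice, whereas \cite{ZA17} imposes it on average over the slices. The class $\TT(\mu r)$ contains all $\mu$-incoherent tensors of Tucker rank $(r,r,r)$. The tensor \eqref{example} lies in $\TT(1)$, because with $\omega=e^{-2\pi\mathrm i/n}$ its Fourier slices have entries
\begin{equation}\label{exslice}
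(F_nf)_l\;\omega^{-lx}\omega^{-ly},\qquad x,y\in\mathbb Z_n .
\end{equation}

We work with the full transform $\T=\A\times_1F_{n_1}\times_2F_{n_2}\times_3F_{n_3}$. Given matrices $S_u\in\mathbb C^{s\times n_u}$, we abbreviate $\X\times_uS_u$ to $S_u\X$ and put
\[
\Y_u=S_u\T,\qquad Y=(\Y_1,\Y_2,\Y_3),\qquad \Gc_{uv}=\Gc_{vu}=S_uS_v\T .
\]
Let $\mathbb H$ be the space of triples $Z=(\Z_1,\Z_2,\Z_3)$ with the same sizes as $Y$.

\begin{definition}[Cross]
Choose indices $x_{u,1},\dots,x_{u,s}\in[n_u]$ in each mode. Let $E_u$ be the matrix with rows $\sqrt{n_u/s}\,\bm e_{x_{u,a}}^*$, $a\in[s]$, and let $S_u=E_uF_{n_u}^*$. The cross is the set of positions at which at least two of the three indices are chosen ones.
\end{definition}

The cross has at most $3s^2n$ entries. They determine the tensors $\Gc_{uv}=\A\times_uE_u\times_vE_v\times_wF_{n_w}$. The tensor $\Y_u$ describes the $s$ chosen mode-$u$ slices of $\A$, almost all of whose entries lie outside the cross.

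\begin{definition}[Slice operator]
An operator $K$ of type $(v|w)$ is given by matrices $K^{(l)}$, $l\in[n_w]$, of equal size. It multiplies each mode-$v$ fiber in the $l$-th mode-$w$ slice of a tensor by $K^{(l)}$. The length of mode $u$ is arbitrary.
\end{definition}

This is the product $*_w$ seen in the Fourier domain. We will constantly use the following fact.
\begin{equation}\label{commute}
\text{Operators of types $(v|w)$ and $(u|w)$ commute.}
\end{equation}
Indeed, they multiply each mode-$w$ slice from opposite sides. Note that $S_u$ has both type $(u|v)$ and type $(u|w)$.

Now let $\T_1,\T_2,\T_3$ be three reference tensors, to be specified below. Let $U_{vw}^{(l)}\subseteq\mathbb C^{n_v}$ be the span of the mode-$v$ fibers in the $l$-th mode-$w$ slice of $\T_w$, and let $\Pi_{vw}^{(l)}$ be the orthogonal projection onto it. When $S_v$ is injective on these subspaces, put
\[
\Lambda_{vw}^{(l)}=\big(S_v\Pi_{vw}^{(l)}\big)^\dagger,\qquad Q_{vw}^{(l)}=I-S_v\Lambda_{vw}^{(l)},
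\]
where $\dagger$ is the Moore--Penrose inverse. Then $Q_{vw}^{(l)}$ is the orthogonal projection onto $(S_vU_{vw}^{(l)})^\perp$, and the three resulting operators of type $(v|w)$ satisfy
\begin{equation}\label{ident}
\Pi_{vw}\T_w=\T_w=\Lambda_{vw}S_v\T_w,\quad Q_{vw}S_v\T_w=0,\quad \Pi_{vw}\Lambda_{vw}=\Lambda_{vw},\quad \Lambda_{vw}Q_{vw}=0 .
\end{equation}
These operators are used only in the proofs.

\subsection{Motivation: exact recovery by a linear system}

A \emph{pair in direction $u$} consists of an operator $K$ of type $(v|w)$ with $n_v\times s$ blocks and an operator $K'$ of type $(w|v)$ with $n_w\times s$ blocks.

\begin{theorem}\label{exact}
Take $\T_1=\T_2=\T_3=\T$. Suppose that each $S_u$ is injective on all the sums $U_{uv}^{(l)}+U_{uw}^{(l')}$. Then $Y$ is the only $Z\in\mathbb H$ such that, for every ordering $u,v,w$ of the modes,
\begin{enumerate}
\item[(a)] $S_v\Z_w=\Gc_{vw}$;
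\item[(b)] $K\Z_v=K'\Z_w$ for every pair in direction $u$ with $K\Gc_{uv}=K'\Gc_{uw}$.
\end{enumerate}
Moreover, the equation $K\Gc_{12}=\Y_1$ has a solution $K$ of type $(2|3)$, and every solution satisfies $K\Y_2=\T$.
\end{theorem}

\begin{proof}
By \eqref{commute} and \eqref{ident}, $K\Y_v$ is fixed by $\Pi_{uw}$ and $K'\Y_w$ is fixed by $\Pi_{uv}$. So each mode-$u$ fiber of $K\Y_v-K'\Y_w$ lies in a subspace on which $S_u$ is injective. Applying $S_u$ to this difference gives $K\Gc_{uv}-K'\Gc_{uw}$. Hence $Y$ satisfies (b), and it clearly satisfies (a).

Let $(\D_1,\D_2,\D_3)$ be the difference of two solutions. By \eqref{ident}, condition (b) applies to the pair $(\Lambda_{vw},\Lambda_{wv})$, and to $(JQ_{vw},0)$ for every $n_v\times s$ matrix $J$. Therefore, for all $v\ne w$,
\[
\Lambda_{vw}\D_v=\Lambda_{wv}\D_w,\qquad S_v\Lambda_{vw}\D_v=\D_v .
\]
The second identity shows that $S_v$ annihilates $\Lambda_{vw}\D_v-\Lambda_{vu}\D_v$, so this tensor vanishes by injectivity. Thus all six tensors $\Lambda_{vw}\D_v$ coincide. By \eqref{commute} and (a),
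\begin{equation}\label{laststep}
\D_v=S_v\Lambda_{vu}\D_v=S_v\Lambda_{wu}\D_w=\Lambda_{wu}S_v\D_w=0 .
\end{equation}
Finally, $\Lambda_{23}\Gc_{12}=\Y_1$. If $K\Gc_{12}=\Y_1$, then $K\Y_2-\T$ is fixed by $\Pi_{13}$ and annihilated by $S_1$, so it is zero.
\end{proof}

\begin{remark}
The pairs in (b) form a known linear space, so the whole reconstruction is Gaussian elimination. If $\A$ has multi-tubal rank at most $(r,r,r)$, then Gaussian matrices $S_u$ with $s=2r$ satisfy the hypothesis almost surely. Hence any such tensor, flat or not, is recovered exactly in polynomial time from $12r^2n$ linear measurements.
\end{remark}

Two obstacles separate Theorem \ref{exact} from our goal. A sum of two flat subspaces may contain a vector $\bm e_x$, so a cross need not be injective on it. Also, \eqref{laststep} is unstable, because $\|S_v\|_\op\ge\sqrt{n_v/s}$ for a cross. In the next section we keep an approximate form of the argument before \eqref{laststep}, and we replace \eqref{laststep} by fresh samples.

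\section{Tensor completion from nearly linearly many entries}

This section describes the method and proves the main theorem. Fix
\[
\delta=10^{-7},\qquad s=\big\lceil 9\delta^{-2}\kappa\log(1200n^3)\big\rceil ,
\]
and draw the indices $x_{u,a}$ of the cross independently and uniformly.

\subsection{The completion method}

The method maintains an estimate $Y^t=(\Y_1^t,\Y_2^t,\Y_3^t)$ of $Y$.

Let $\Phi_1$ consist of the triples whose first component is $\bm e_a\circ F_{n_2}\bm e_y\circ F_{n_3}\bm e_z$ and whose other components vanish. Define $\Phi_2$ and $\Phi_3$ in the same way. Their union $\Phi$ is an orthonormal basis of $\mathbb H$. Each coefficient $\phi^*Y$ is a known multiple of a single entry of $\A$. For the triple above it equals $\sqrt{n_1/s}\,\A_{x_{1,a}yz}$. For $\phi\in\Phi_v$ put
\[
\ell_\phi=\kappa/n_{v+1},\qquad p_\phi=\min\{1,8\ell_\phi\},\qquad\text{where } n_4:=n_1 .
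\]

Let $(u,v,w)$ be a cyclic shift of $(1,2,3)$. A \emph{test in direction $u$} is a triple $\xi=(K,K',\lambda)$, where $(K,K')$ is a pair in direction $u$ and $\lambda\in\mathbb C$. Its residual at $Z\in\mathbb H$ and its cost are
\begin{align*}
b_\xi(Z)&=\|K\Z_v-K'\Z_w\|^2,\\
c_\xi&=\|K\Gc_{uv}-K'\Gc_{uw}\|^2+\delta\|K\Gc_{uv}-\lambda\Y_u^t\|^2+\delta\|K'\Gc_{uw}-\lambda\Y_u^t\|^2 .
\end{align*}
The cost involves only known quantities. A \emph{system} $\Xi$ is a finite list of tests such that, summing over the tests in any one direction,
\begin{equation}\label{normal}
\sum|\lambda|^2\le1,\qquad \sum (K^{(l)})^*K^{(l)}\preceq2I,\qquad \sum (K'^{(l')})^*K'^{(l')}\preceq2I\qquad\text{for all }l,l'.
\end{equation}
We write $b_\Xi$ and $c_\Xi$ for the sums of $b_\xi$ and $c_\xi$ over the whole list.

In iteration $t$ we minimize over linear maps $P:\mathbb H\to\mathbb H$, systems $\Xi$ and numbers $\tau\ge0$:
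\begin{equation}\label{sdp}
\begin{aligned}
\min\quad& c_\Xi+\tau\\
\text{s.t.}\quad&\|P\phi\|^2\le\ell_\phi\quad\text{for all }\phi\in\Phi,\\
&\|Z-PZ\|^2\le120\,b_\Xi(Z)+216\,\delta\|Z-Y^t\|^2+\tau\quad\text{for all }Z\in\mathbb H .
\end{aligned}
\end{equation}

This is a semidefinite program of size polynomial in $n$ and $\kappa$. To see this, write each test as a column vector and let $W_u=\sum\xi\xi^*$, summed over the tests in direction $u$. Every positive semidefinite matrix has this form. The cost $c_\Xi$, the Hermitian form $b_\Xi$ and the left sides of \eqref{normal} are linear in $(W_1,W_2,W_3)$. The last constraint is equivalent to
\[
\|Z-PZ\|^2\le120\,b_\Xi(Z)+216\,\delta\|Z-\zeta Y^t\|^2+\tau|\zeta|^2\qquad\text{for all }(Z,\zeta)\in\mathbb H\times\mathbb C .
\]
By Schur complements, this constraint and the bounds on $P\phi$ are linear matrix inequalities. Since $P$ and the $W_u$ range over compact sets, the minimum is attained whenever \eqref{sdp} is feasible.

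Next we draw a fresh set $\Phi^t\subseteq\Phi$ that contains each $\phi$ independently with probability $p_\phi$, and we update
\begin{equation}\label{update}
Y^{t+1}=P\Big(Y^t+\sum_{\phi\in\Phi^t}p_\phi^{-1}\,\phi\,\phi^*(Y-Y^t)\Big).
\end{equation}
After $L$ iterations we solve one more convex problem, over operators $K$ of type $(2|3)$:
\begin{equation}\label{final}
\min_K\ \|K\Gc_{12}-\Y_1^L\|,\quad\text{s.t.}\quad (K^{(l)})^*K^{(l)}\preceq2I\ \text{ for all }l .
\end{equation}
Ties in \eqref{sdp} and \eqref{final} are broken by a fixed rule, for instance by taking the solution of least norm.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 3.1} Multi-tubal completion from a cross\\
\midrule
\textbf{Input:} access to entries of $\A$, the parameters $\kappa$ and $L$, a starting tensor $\A^0$ (for example $0$).\\
\textbf{Initialization:} draw the cross and compute the tensors $\Gc_{uv}$.\\
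\qquad Put $\Y_u^0=S_u\T^0$, where $\T^0$ is the full transform of $\A^0$.\\
\textbf{For} $t=0,\dots,L-1$ \textbf{do}\\
\qquad 1. Solve \eqref{sdp} for $P$. If it is infeasible, put $P=0$.\\
\qquad 2. Draw $\Phi^t$, read the corresponding entries, and compute $Y^{t+1}$ by \eqref{update}.\\
\textbf{end for}\\
\textbf{Output:} the inverse transform $\hat\A$ of $K\Y_2^L$, where $K$ solves \eqref{final}.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Convergence analysis}

\begin{theorem}\label{main}
Let $\kappa\ge1$ and $L\ge1$.
\begin{enumerate}
\item[(1)] The positions read by Algorithm 3.1 do not depend on $\A$ or $\A^0$. All positions are equally likely to be read, and their expected number is at most $C\kappa^2n(L+\log n)\log n$.
\item[(2)] For all tensors $\A$ and $\A^0$, with probability at least $0.9$,
\[
\|\hat\A-\A\|\le C\big(\Delta_\kappa(\A)+2^{-L}\|\A-\A^0\|\big).
\]
\end{enumerate}
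\end{theorem}

For the proof, let the reference tensor $\T_w$ be the full transform of a point of $\TT_w(\kappa)$ nearest to $\A$. Then every subspace $F_{n_v}^*U_{vw}^{(l)}$ is $\kappa$-flat. Put $\E_w=\T-\T_w$ and
\[
\eps_t=\|Y^t-Y\|,\qquad
\nu^2=\sum_{w=1}^3\big(\|\E_w\|^2+\|S_u\E_w\|^2+\|S_v\E_w\|^2+\|S_uS_v\E_w\|^2\big).
\]
The matrices $S_u$ are independent and $\EE S_u^*S_u=I$. Hence
\begin{equation}\label{means}
\EE\nu^2=4\Delta_\kappa(\A)^2,\qquad \EE\eps_0^2=3\|\A-\A^0\|^2 .
\end{equation}

The first lemma is the substitute for injectivity on sums.

\begin{lemma}\label{event}
With probability at least $0.99$, for all $u,l,l'$ and all $\bm a\in U_{uv}^{(l)}$, $\bm a'\in U_{uw}^{(l')}$,
\[
\big|\,\|S_u(\bm a-\bm a')\|^2-\|\bm a-\bm a'\|^2\big|\le\delta\big(\|\bm a\|^2+\|\bm a'\|^2\big).
\]
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{T12}. If $X_1,\dots,X_s$ are independent centered Hermitian $d\times d$ matrices with $\|X_a\|_\op\le R$ and $\|\sum_a\EE X_a^2\|_\op\le\sigma^2$, then
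\[
\Pr\Big\{\Big\|\sum_aX_a\Big\|_\op\ge y\Big\}\le2d\exp\Big(-\frac{y^2}{2\sigma^2+2Ry/3}\Big).
\]
Let the columns of $V$ be an orthonormal basis of $F_{n_u}^*U_{uv}^{(l)}$ followed by one of $F_{n_u}^*U_{uw}^{(l')}$. The claim for $u,l,l'$ says that $\|V^*E_u^*E_uV-V^*V\|_\op\le\delta$.

The matrix $V^*E_u^*E_uV$ is the average of the independent matrices $B_a=n_uV^*\bm e_{x_{u,a}}\bm e_{x_{u,a}}^*V$. Flatness gives $0\preceq B_a\preceq2\kappa I$. Also $\EE B_a=V^*V\preceq2I$, so $\EE B_a^2\preceq4\kappa I$. Apply the inequality to $X_a=B_a-\EE B_a$ with $d\le2n$, $R=2\kappa$, $\sigma^2=4\kappa s$ and $y=\delta s$. The failure probability is at most $4n\exp(-\delta^2s/(9\kappa))\le1/(300n^2)$. There are at most $3n^2$ choices of $u,l,l'$.
\end{proof}

The next three lemmas assume this event. Summing its inequality over fibers shows that tensors $\X=\Pi_{uw}\X$ and $\X'=\Pi_{uv}\X'$ satisfy
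\begin{gather}
\tfrac12\|\X\|^2\le\|S_u\X\|^2\le\tfrac32\|\X\|^2,\label{single}\\
\|\X-\X'\|^2\le\|S_u\X-S_u\X'\|^2+2\delta\big(\|S_u\X\|^2+\|S_u\X'\|^2\big).\label{pair}
\end{gather}
In particular, the operators $\Lambda_{vw}$ are defined and $\|\Lambda_{vw}^{(l)}\|_\op^2\le2$.

We first show that every system of small cost nearly annihilates the unknown $Y$.

\begin{lemma}\label{sound}
Every system $\Xi$ satisfies $b_\Xi(Y)\le12c_\Xi+24\delta\eps_t^2+128\nu^2$.
\end{lemma}

\begin{proof}
For a test $\xi=(K,K',\lambda)$ in direction $u$, put
\begin{equation}\label{split}
\begin{aligned}
\X&=(KS_v-\lambda)\T_w,&\qquad \N&=(KS_v-\lambda)\E_w,\\
\X'&=(K'S_w-\lambda)\T_v,& \N'&=(K'S_w-\lambda)\E_v .
\end{aligned}
\end{equation}
By \eqref{commute} we have $\X=\Pi_{uw}\X$, $\X'=\Pi_{uv}\X'$ and
\begin{equation}\label{split2}
\begin{aligned}
K\Y_v-\lambda\T&=\X+\N,&\qquad K\Gc_{uv}-\lambda\Y_u&=S_u\X+S_u\N,\\
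K'\Y_w-\lambda\T&=\X'+\N',& K'\Gc_{uw}-\lambda\Y_u&=S_u\X'+S_u\N' .
\end{aligned}
\end{equation}
Let $h_\xi=\|\N\|^2+\|S_u\N\|^2+\|\N'\|^2+\|S_u\N'\|^2$. Summing over the tests in direction $u$ and using \eqref{normal}, we get
\begin{equation}\label{noise}
\sum\big(\|\N\|^2+\|S_u\N\|^2\big)\le4\|S_v\E_w\|^2+2\|\E_w\|^2+4\|S_uS_v\E_w\|^2+2\|S_u\E_w\|^2 .
\end{equation}
The same bound holds for $\N'$ with $v$ and $w$ exchanged. Hence $\sum_{\xi\in\Xi}h_\xi\le8\nu^2$.

Write $g_\xi=|\lambda|^2\|\Y_u^t-\Y_u\|^2$, so that $\sum_{\xi\in\Xi}g_\xi\le\eps_t^2$. From \eqref{split2},
\begin{align*}
\|S_u\X-S_u\X'\|^2&\le3\|K\Gc_{uv}-K'\Gc_{uw}\|^2+3h_\xi,\\
\|S_u\X\|^2+\|S_u\X'\|^2&\le3\|K\Gc_{uv}-\lambda\Y_u^t\|^2+3\|K'\Gc_{uw}-\lambda\Y_u^t\|^2+6g_\xi+3h_\xi .
\end{align*}
Now \eqref{pair} gives $\|\X-\X'\|^2\le6c_\xi+12\delta g_\xi+6h_\xi$. Therefore
\[
b_\xi(Y)\le2\|\X-\X'\|^2+4h_\xi\le12c_\xi+24\delta g_\xi+16h_\xi .
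\]
Summing over $\xi$ proves the lemma.
\end{proof}

Next we construct a feasible point of \eqref{sdp}. Let $\Xi^\star$ contain, in each direction $u$, the tests
\[
(\Lambda_{vw},\Lambda_{wv},1),\qquad(\bm e_1\bm e_a^*Q_{vw},0,0),\qquad(0,\bm e_1\bm e_a^*Q_{wv},0),\qquad a\in[s].
\]
It is a system, because $\Lambda_{vw}Q_{vw}=0$ implies $\Lambda_{vw}^*\Lambda_{vw}+Q_{vw}\preceq2I$. Its residual is
\[
b^\star(Z)=\sum_{v<w}\|\Lambda_{vw}\Z_v-\Lambda_{wv}\Z_w\|^2+\sum_{v\ne w}\|Q_{vw}\Z_v\|^2 .
\]
Define $P^\star$ by $(P^\star Z)_v=\Pi_{wu}\Z_v$, where $(u,v,w)$ is cyclic. The following lemma is the stable form of the proof of Theorem \ref{exact}. It is the step where all three modes work together.

\begin{lemma}\label{hexagon}
Every $Z\in\mathbb H$ satisfies $\|Z-P^\star Z\|^2\le30\,b^\star(Z)+54\,\delta\|Z\|^2$.
\end{lemma}

\begin{proof}
For $v\ne w$ let $\Hc_{vw}=\Lambda_{vw}\Z_v$. This tensor is fixed by $\Pi_{vw}$, and $S_v\Hc_{vw}=(I-Q_{vw})\Z_v$. Applying \eqref{pair} in mode $v$ gives
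\[
\|\Hc_{vu}-\Hc_{vw}\|^2\le2\|Q_{vu}\Z_v\|^2+2\|Q_{vw}\Z_v\|^2+4\delta\|\Z_v\|^2 .
\]
The analogous bound holds for $\Hc_{wv}-\Hc_{wu}$, and $\|\Hc_{vw}-\Hc_{wv}\|^2$ is a term of $b^\star(Z)$. Following the path $\Hc_{vu},\Hc_{vw},\Hc_{wv},\Hc_{wu}$, we obtain
\[
\|\Hc_{vu}-\Hc_{wu}\|^2\le6b^\star(Z)+12\delta\|Z\|^2 .
\]
Consider
\[
\W=(I-\Pi_{wu})\Hc_{vu}=(I-\Pi_{wu})(\Hc_{vu}-\Hc_{wu}).
\]
By \eqref{commute}, $\W$ is fixed by $\Pi_{vu}$, and $S_v\W=(I-Q_{vu})(I-\Pi_{wu})\Z_v$. Since $Q_{vu}$ and $\Pi_{wu}$ are commuting orthogonal projections, \eqref{single} yields
\[
\|(I-\Pi_{wu})\Z_v\|^2\le\tfrac32\|\W\|^2+\|Q_{vu}\Z_v\|^2\le10b^\star(Z)+18\delta\|Z\|^2 .
\]
It remains to sum over the three values of $v$.
\end{proof}

\begin{lemma}\label{bias}
Problem \eqref{sdp} is feasible, and every optimal $P$ satisfies $\|Y-PY\|^2\le\frac18\eps_t^2+C\nu^2$.
\end{lemma}

\begin{proof}
Let $(u,v,w)$ be cyclic, and let $\phi\in\Phi_v$ have the factors $F_{n_u}\bm e_x$ and $F_{n_w}\bm e_z$ in modes $u$ and $w$. By flatness,
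\[
\|P^\star\phi\|^2=\sum_l|(F_{n_u}\bm e_x)_l|^2\,\|\Pi_{wu}^{(l)}F_{n_w}\bm e_z\|^2\le\kappa/n_w=\ell_\phi .
\]

For each test of $\Xi^\star$, the tensors $\X$ and $\X'$ in \eqref{split} vanish by \eqref{ident}. So \eqref{split2} gives $b_\xi(Y)\le2h_\xi$ and $c_\xi\le3h_\xi+4\delta g_\xi$. Hence
\[
b^\star(Y)\le16\nu^2,\qquad c_{\Xi^\star}\le4\delta\eps_t^2+24\nu^2 .
\]
Also $(I-\Pi_{wu})\Y_v=(I-\Pi_{wu})S_v\E_u$, so $\|Y-P^\star Y\|\le\nu$. Applying Lemma \ref{hexagon} to $Z-Y$, we find for every $Z$ that
\begin{align*}
\|Z-P^\star Z\|^2&\le60\,b^\star(Z-Y)+108\,\delta\|Z-Y\|^2+2\nu^2\\
&\le120\,b^\star(Z)+216\,\delta\|Z-Y^t\|^2+\tau^\star,
\end{align*}
where $\tau^\star=216\delta\eps_t^2+1922\nu^2$. Thus $(P^\star,\Xi^\star,\tau^\star)$ is feasible, and an optimal point $(P,\Xi,\tau)$ has $c_\Xi+\tau\le220\delta\eps_t^2+1946\nu^2$.

Now put $Z=Y$ in the last constraint of \eqref{sdp} and use Lemma \ref{sound}:
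\[
\|Y-PY\|^2\le1440(c_\Xi+\tau)+3096\,\delta\eps_t^2+C\nu^2\le320000\,\delta\eps_t^2+C\nu^2 .
\]
The choice of $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) The cross and the sets $\Phi^t$ can be drawn in advance. The law of the set of positions is invariant under permutations of the indices of each mode, so all positions are equally likely. The cross has at most $3s^2n$ entries, and $\EE|\Phi^t|\le24\kappa sn$. Since $s\le C\kappa\log n$, the bound follows.

(2) Fix a cross for which the event of Lemma \ref{event} holds, and condition on $\Phi^0,\dots,\Phi^{t-1}$. Then $P$ and $Y^t$ are fixed. By \eqref{update}, $Y^{t+1}$ has mean $PY$, and
\[
\EE\|Y^{t+1}-PY\|^2=\sum_{\phi\in\Phi}\frac{1-p_\phi}{p_\phi}\,|\phi^*(Y-Y^t)|^2\,\|P\phi\|^2\le\tfrac18\eps_t^2 .
\]
By Lemma \ref{bias}, the conditional mean of $\eps_{t+1}^2$ is at most $\frac14\eps_t^2+C\nu^2$. So, given the cross, the mean of $\eps_L^2$ is at most $4^{-L}\eps_0^2+C\nu^2$.

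For the output, use \eqref{split} and \eqref{split2} with $(u,v,w)=(1,2,3)$ and $\lambda=1$. By \eqref{noise}, every $K$ that is feasible in \eqref{final} has $\|\N\|\le2\nu$ and $\|S_1\N\|\le2\nu$. The operator $\Lambda_{23}$ is feasible and has $\X=0$, so the optimal value of \eqref{final} is at most $\eps_L+2\nu$. For the optimal $K$ it follows that $\|S_1\X\|\le2\eps_L+4\nu$. By \eqref{single},
\[
\|\hat\A-\A\|=\|K\Y_2^L-\T\|\le\sqrt2\,\eps_L+\|\X\|+\|\N\|\le5\eps_L+8\nu .
\]
Now average over the cross and use \eqref{means}. The expectation of $\|\hat\A-\A\|^2$, restricted to the event of Lemma \ref{event}, is at most $C\big(\Delta_\kappa(\A)^2+4^{-L}\|\A-\A^0\|^2\big)$. Markov's inequality with failure probability $0.09$ finishes the proof.
\end{proof}

\begin{remark}[Running time]
The algorithm solves $L+1$ semidefinite programs of polynomial size, and it need not solve them exactly. Suppose that the entries of $\A$ and $\A^0$ have modulus at most one. Then $\nu$, $\|Y\|$, $\|Y^t\|$ and $\tau^\star$ are at most $D=(\kappa n)^{CL}$, so we may add the constraint $\tau\le D$. If each constraint is relaxed by $\gamma$, the feasible set contains a ball of radius $\gamma/D^C$ around every exactly feasible point. The ellipsoid method \cite{GLS88} therefore finds a $\gamma$-feasible, $\gamma$-optimal point in time polynomial in $n$, $\kappa$, $L$ and $\log(1/\gamma)$. This adds only $\gamma D^C$ to the squared errors above. If $\A\in\TT(\kappa)$ has integer entries of $b$ bits, then $L=b+O(\log n)$ iterations followed by rounding recover $\A$ exactly.
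\end{remark}

\section{Extension to uniformly random entries}

In model \eqref{model} the set $\Omega$ is usually not chosen by the user. Nearly linearly many entries still determine the tensor.

\begin{theorem}\label{uniform}
Let $\M\in\TT(\kappa)$, and let $\Omega$ contain each position independently with probability $p$, where
\[
pN\ge C\kappa^2n\log^5n .
\]
With probability at least $1-n^{-10}$, $\M$ is the only tensor $\Cc\in\TT(\kappa)$ with $P_\Omega(\Cc-\M)=0$.
\end{theorem}

The difficulty is that $\Cc-\M$ may be sparse, so that $\Omega$ misses it with a fairly large probability. We show that there are correspondingly few sparse differences: Algorithm 3.1 reconstructs each of them from the few nonzero entries that it happens to read. Since $\|\Cc-\M\|$ is arbitrary, we first need a lemma that reduces the count to polynomially many scales.

\begin{lemma}\label{rescale}
Let $M$ and $M+X$ be $\kappa$-flat matrices with $\|X\|_\op\le\rho$. Let $0<t\le1$ and $B\ge10$, and suppose that $M$ has no singular value in $(t\rho/B,B\rho)$. Then some $3\kappa$-flat matrix $\tilde M$ satisfies $\|M+tX-\tilde M\|_\op\le4t\rho/B$.
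\end{lemma}

\begin{proof}
Split the singular value decomposition as $M=U\Sigma V^*+M_\perp$, where $\Sigma$ contains the singular values that are at least $B\rho$, and $\|M_\perp\|_\op\le t\rho/B$. For $\alpha\in\{t,1\}$ put
\[
M_\alpha=M+\alpha X,\qquad H_\alpha=U^*M_\alpha V,\qquad R_\alpha=M_\alpha VH_\alpha^{-1}U^*M_\alpha .
\]
Here $\|H_\alpha^{-1}\|_\op\le1/((B-1)\rho)$, and $R_\alpha=0$ if $\Sigma$ is empty. Since $U^*(M_\alpha-R_\alpha)=0$ and $(M_\alpha-R_\alpha)V=0$, we have
\[
M_\alpha-R_\alpha=M_\perp+(I-UU^*)\big(\alpha X-\alpha^2XVH_\alpha^{-1}U^*X\big)(I-VV^*).
\]
Let $\tilde M=R_t+t(M_1-R_1)$. In $M_t-\tilde M=(M_t-R_t)-t(M_1-R_1)$ the terms linear in $X$ cancel, so
\[
\|M_t-\tilde M\|_\op\le\frac{t\rho}B+\frac{2t\rho}{B-1}\le\frac{4t\rho}B .
\]

Let $m$ be the number of rows. A vector in the column space of $\tilde M$ has the form $\bm y=M_tV\Sigma^{-1}\bm a+\bm z$, where $\bm z$ lies in the column space of $M_1$ and $U^*\bm z=0$. We can write it in two ways:
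\[
\bm y=U\bm a+\bm z+tXV\Sigma^{-1}\bm a=(1-t)U\bm a+tM_1V\Sigma^{-1}\bm a+\bm z .
\]
The first expression gives $\|\bm y\|^2\ge0.81(\|\bm a\|^2+\|\bm z\|^2)$. In the second, each term lies in a $\kappa$-flat subspace, and $\|M_1V\Sigma^{-1}\|_\op\le1.1$. Hence
\[
|y_x|^2\le\frac\kappa m\big(1.1\|\bm a\|+\|\bm z\|\big)^2\le\frac{2.21\kappa}m\big(\|\bm a\|^2+\|\bm z\|^2\big)\le\frac{3\kappa}m\|\bm y\|^2 .
\]
The row space is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Let $C_0\ge1$ be the constant in Theorem \ref{main}(2), and put
\[
\theta=\frac1{30C_0n^{3/2}},\qquad J=\lceil3\log_2n\rceil,\qquad B=\theta^{-(J+1)},\qquad L=\lceil\log_2B\rceil\le C\log^2n .
\]
We use Algorithm 3.1 with parameters $3\kappa$ and $L$ and with starting tensor $\M$. Its random choices, which we call the seed, are independent of $\Omega$. It reads each position with probability $\beta\le C\kappa^2n\log^3n/N$.

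For each set that is the support of a nonzero difference $\Cc-\M$ with $\Cc\in\TT(\kappa)$, select one such difference $\X$. This gives finitely many \emph{candidates}. We must show that $\Omega$ meets the support of each.

\emph{Step 1: scales.} The Fourier slices of $\M$ have at most $3n^2$ nonzero singular values $\sigma$ in total. The union of the intervals $[\sigma/B,B\sigma]$ is covered by $6n^2L$ intervals of the form $[\rho,2\rho]$. Its complement in $(0,\infty)$ has at most $3n^2+1$ components. Divide the candidates into at most $10n^2L$ classes, according to an interval or component that contains $\|\X\|$. Let $\rho_0$ be the least norm in a class.

In a class that comes from a component, replace each $\X$ by $t\X$ with $t=\rho_0/\|\X\|$. Supports do not change. No $\sigma$ lies in $(\rho_0/B,B\|\X\|)$, so Lemma \ref{rescale} applies with $\rho=\|\X\|$ to each of the at most $3n$ Fourier slices. After this replacement, the candidates of every class satisfy
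\begin{equation}\label{class}
\rho_0\le\|\X\|\le2\rho_0,\qquad\Delta_{3\kappa}(\M+\X)\le7n\rho_0/B .
\end{equation}

\emph{Step 2: rounding.} Fix a candidate $\X$. Put $\eta_j=\theta^j\rho_0$, and let $q_j$ be the number of entries of $\X$ of modulus at least $\eta_j$. Since $1\le q_1\le q_2\le\dots\le n^3$, some $j\in[J]$ has $q_{j+1}\le2q_j$. Fix such a $j$ and put $q=q_j$. The \emph{type} of $\X$ consists of its class, $j$ and $q$. There are at most $n^C$ types.

Round the real and imaginary parts of the entries of $\X$ toward zero to multiples of $\eta_{j+1}\ge\rho_0/B$. The result $\X^\circ$ has at most $2q$ nonzero entries. Its entries lie in a set of at most $(4B+1)^2$ values determined by the type. Moreover, $\|\X^\circ\|\le2\rho_0$ and $\|\X-\X^\circ\|\le\sqrt2n^{3/2}\eta_{j+1}$.

Run the algorithm on $\M+\X^\circ$ and call the output $\M+\hat\X$. By Theorem \ref{main} and \eqref{class}, with probability at least $0.9$,
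\begin{equation}\label{close}
\|\hat\X-\X\|\le\big(\sqrt2n^{3/2}+C_0(7n+\sqrt6n^{3/2}+2)\big)\eta_{j+1}\le13C_0n^{3/2}\eta_{j+1}<\eta_j/2 .
\end{equation}
Call a seed \emph{good} for $\X$ if \eqref{close} holds and at most $20\beta q$ nonzero entries of $\X^\circ$ are read. By Markov's inequality, a seed is good with probability at least $0.8$. For a good seed, let $\Gamma$ be the set of positions where $\hat\X$ has modulus at least $\eta_j/2$. By \eqref{close},
\[
\Gamma\subseteq\operatorname{supp}\X,\qquad|\Gamma|\ge q .
\]

We claim that $20\beta q\ge1$. Otherwise a good seed reads no nonzero entry of $\X^\circ$, and the run coincides with the run on $\M$. That run returns $\M$ with probability at least $0.9$, by Theorem \ref{main}. So some good seed gives $\hat\X=0$, which contradicts $|\Gamma|\ge1$.

\emph{Step 3: counting.} Fix a seed and a type, and consider all candidates of that type for which the seed is good. The set $\Gamma$ is determined by the positions and values of the nonzero entries of $\X^\circ$ that are read. So the number of different sets $\Gamma$ is at most
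\[
\big(N(4B+1)^2\big)^{20\beta q}\le\exp(C_1\beta q\log^2n)
\]
for an absolute constant $C_1$. Each is missed by $\Omega$ with probability at most $e^{-pq}$. The hypothesis allows us to assume $p\ge(C_1+C_2)\beta\log^2n$, with $C_2$ as large a constant as we wish. Sum over the types and use $\beta q\ge1/20$. For every seed, the probability that $\Omega$ misses one of its sets $\Gamma$ is then at most
\[
n^C\exp(-C_2\log^2n/20)\le0.8\,n^{-10}.
\]
On the other hand, suppose that $\Omega$ misses the support of some candidate. With probability at least $0.8$ the seed is good for that candidate, and then $\Omega$ misses one of the sets $\Gamma$ of that seed. By Fubini's theorem, $\Omega$ misses the support of some candidate with probability at most $n^{-10}$.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{main} and \ref{uniform} use only that the matrices $F_{n_u}$ are unitary. Both theorems therefore hold for any three known unitary transforms.
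\end{remark}

\section{Lower bounds}

In this section $n_1=n_2=n_3=n$, and indices are residues. We first show that the order $\kappa^2n=\mu^2r^2n$ cannot be reduced.

\begin{theorem}\label{lower}
Let $\mu$ and $r$ be positive integers such that $\mu$ divides $n$ and $n\ge4\mu r$. Consider any method that reads a random set $\Omega$ of positions, chosen independently of the tensor, with $\EE|\Omega|\le\mu^2r^2n/40$. Then there is a nonzero real tensor $\M\in\TT(\mu r)$ of multi-tubal rank at most $(r,r,r)$ on which the error is at least $\|\M\|/2$ with probability at least $0.2$.
\end{theorem}

\begin{proof}
Put $m=n/\mu$ and $k=\lfloor(m-1)/(2r)\rfloor$. Take $k$ disjoint $r$-element subsets of $\{1,\dots,\lfloor(m-1)/2\rfloor\}$. Together with their negatives they form $2k$ disjoint blocks $I\subseteq\mathbb Z_m$. Let $\mathbb L$ be the space of real $m\times m\times m$ tensors whose full transform is supported on $\bigcup_II^3$. This support is invariant under negation, so
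\[
d:=\dim\mathbb L=2kr^3\ge r^2(m-2r)\ge r^2m/2 .
\]
The column and row spaces of each Fourier slice lie in the span of $r$ Fourier vectors. Hence these slices are $r$-flat and have rank at most $r$.

For $\bm b\in\{0,\dots,\mu-1\}^3$, let $\mathbb L_{\bm b}$ be the copy of $\mathbb L$ placed on the coset $\bm b+\mu\mathbb Z_n^3$, with zeros elsewhere. Each Fourier slice of the large tensor is a multiple of a Fourier slice of the small one, padded with zeros. So it has rank at most $r$ and is $\mu r$-flat.

Choose $\bm b$ uniformly, and let $\M$ be a standard Gaussian element of $\mathbb L_{\bm b}$. The expected number of observed positions in the coset is at most $r^2m/40\le d/20$. With probability at least $0.9$ there are at most $d/2$ of them. Then the elements of $\mathbb L_{\bm b}$ that vanish on $\Omega$ form a subspace of dimension at least $d/2$. The orthogonal projection $\M'$ of $\M$ onto it satisfies $\|\M'\|\ge\|\M\|/\sqrt2$ with probability at least $1/2$.

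The reflection $\M\mapsto\M-2\M'$ preserves the law, the observations and both norms. Any output is at distance at least $\|\M'\|$ from one of these two tensors. So the error is at least $\|\M\|/\sqrt2$ with probability at least $0.9/4>0.2$. By averaging, some fixed $\M\neq0$ has the stated property.
\end{proof}

The same spaces show that the uniqueness in Theorem \ref{uniform} can fail with probability at least $0.9$ when $pn^3\le\mu^2r^2n/40$.

Our last result shows that the existing models do not reach this order. Part (1) is an analogue, for arbitrary sampling patterns, of the known weakness of sums of nuclear norms for Tucker rank \cite{MHWG14}. Part (2) shows that the constraint $\Cc\in\TT(\kappa)$ in Theorem \ref{uniform} cannot be replaced by a rank constraint alone.

\begin{theorem}\label{fail}
\begin{enumerate}
\item[(1)] There is a tensor $\M\in\TT(1)$ with entries $\pm1$ such that, for every $\Omega$ with $|\Omega|<n^2/3$ and all weights $\alpha_u\ge0$ with sum one, $\M$ is not a solution of
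\[
\min_\Cc\ \sum_{u=1}^3\alpha_u\sum_l\|\bar C_u^{(l)}\|_*,\quad\text{s.t.}\quad P_\Omega(\Cc-\M)=0,
\]
where $\|\cdot\|_*$ is the nuclear norm.
\item[(2)] Let $\M\in\TT(1)$ be the indicator of the plane $x+y+z=0$, and let $\Omega$ be as in Theorem \ref{uniform} but with $pn^3=o(n^{3/2})$. With probability tending to one, some other tensor of multi-tubal rank at most $(1,1,1)$ agrees with $\M$ on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For a random sign vector $f$ we have $\EE|(F_nf)_l|^2=1$ and $\EE|(F_nf)_l|^4\le3$. H\"older's inequality gives $\EE|(F_nf)_l|\ge1/\sqrt3$. Fix $f$ with $\sum_l|(F_nf)_l|\ge n/\sqrt3$, and define $\M$ by \eqref{example}. By \eqref{exslice}, the objective at $\M$ is at least $n^2/\sqrt3$. Each mode contributes $n^2$ singular values. So by the Cauchy--Schwarz inequality, the objective at the feasible point $P_\Omega\M$ is at most $n\|P_\Omega\M\|=n\sqrt{|\Omega|}$, which is smaller.

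(2) Let $\Omega_0$ be the part of $\Omega$ in the plane. Let $\Cc$ be the indicator of the product of the three coordinate projections of $\Omega_0$. It is an outer product of three vectors, so it has multi-tubal rank at most $(1,1,1)$ and differs from $\M$. It agrees with $\M$ on $\Omega$ unless the product contains an observed position outside the plane. The expected number of such positions is at most $p\,\EE|\Omega_0|^3\le5p\big(1+(pn^2)^3\big)=o(1)$.
\end{proof}

\begin{remark}
All three modes are needed. Fix linearly independent vectors $\bm c_1,\dots,\bm c_r$. The tensors $\sum_jG_j\circ\bm c_j$, with arbitrary $n\times n$ matrices $G_j$, have $r_1,r_2\le r$ and form a linear space of dimension $rn^2$.
\end{remark}

\section{Conclusion}

We determined, up to logarithms, how many nonadaptively chosen entries are needed to complete an incoherent tensor of low multi-tubal rank. The answer is $\mu^2r^2n$, while one or two tubal ranks leave about $rn^2$ degrees of freedom. A stable polynomial time method attains this order with a sampling pattern drawn in advance, and uniformly random entries attain it for exact identification.

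Algorithm 3.1 has large constants and solves large semidefinite programs, so it is not yet a practical method. It remains open whether a factorization method such as that of \cite{YZH20} can achieve the same guarantee on this sampling pattern.

\end{document}
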